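# Combinatorial Optimal Control of Monotone Semilinear Elliptic PDEs without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Buchheim, Kuhlmann, and Meyer showed that state-constrained semilinear elliptic control problems with static integer controls can be solved by finitely many cutting planes if the nonlinearity is non-decreasing and convex. Their iteration bound is the number of admissible controls. We remove the convexity assumption and prove a polynomial bound at any positive tolerance. For a coercive operator and any continuous, non-decreasing, locally bounded nonlinearity, one convex energy inequality makes a convex relaxation of the state equation exact at all binary controls. The resulting outer approximation algorithm needs no additional integer variables and finds an optimal control in finitely many steps. If the state bounds may be violated by $\varepsilon$ in $L^1$, it stops after $O(\log(1/\varepsilon))$ iterations. For $n$ binary controls in dimension $d$, each master problem then adds $O(n\log(1/\varepsilon)+\varepsilon^{-O(d)})$ variables and constraints to the combinatorial description, with constants determined by the domain and a priori bounds on the data. In contrast, cutting planes for the state constraints in the control space must be exponentially many on some convex instances where this size is polynomial. The approximation result extends to mixed-integer controls, using $O(\log(1/\varepsilon))$ binary variables per continuous control.

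## 1 Introduction

Deciding which sources to switch on in a stationary diffusion process leads to optimization problems that combine a partial differential equation (PDE) with combinatorial constraints. Relaxation and rounding [12] produce good controls for many problems with discrete decisions, but do not certify optimality under general combinatorial constraints. For a certificate, one needs relaxations of the nonlinear state equation that are valid in function space and small enough to be passed to an integer programming solver.

We construct such relaxations for problems of the form

$$\left.\begin{array}{lll} \min & c^\top u & \\ \text{s.t.} & c_l^\top u+\int_\Omega f_l(x,y(x))\,\mathrm dx\le 0 & l=1,\dots,k\\ & Ay + g(y) = \sum_{i=1}^{\ell} u_i\psi_i & \text{in } \Omega \\ & \frac{\partial y}{\partial n_A} + b(y) = \sum_{i=\ell+1}^{n} u_i\phi_i & \text{on } \Gamma_N \\ & y = 0 & \text{on } \Gamma_D \\ \text{and} & u \in \mathcal{U}. & \end{array}\right\} \qquad \text{(P)}$$

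Here $A$ is a coercive elliptic operator on $\Omega\subset\mathbb R^d$, the functions $g$ and $b$ are non-decreasing in $y$, and $\mathcal U$ is a bounded set of integer vectors described by linear inequalities. The integrands $f_l$ are Lipschitz continuous in $y$ and need not be convex. Choosing $c_1=0$ and $f_1(x,y)=\max\{0,y_{\min}(x)-y\}$ gives the pointwise constraint $y\ge y_{\min}$.

This special case was introduced by Buchheim, Kuhlmann, and Meyer [4]. For differentiable and *convex* $g$ and $b$, they prove that the state is pointwise concave in $u$ [4, Thm. 2]. Its tangents then yield an outer approximation algorithm in the sense of [7], which stops after at most $|\mathcal U|$ cuts and is correct with probability one [4, Thm. 3]. For binary controls and non-negative form functions $\psi_i,\phi_i$, they also prove submodularity [4, Thm. 5] and use it to treat upper bounds and linear state constraints. They describe the convexity assumption as restrictive, and they leave upper bounds for mixed-integer controls unresolved.

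Mukherjee and Panda [20] recently extended these order properties to a larger class of operators. In the mirror setting of concave nonlinearities, they also showed that the curvature assumption is necessary for the properties to hold in general. Removing it therefore requires a different mechanism. Other global approaches treat linear state equations [3] or bilinear terms [16,21]. General nonlinearities can be handled by piecewise linear relaxations [9], but these introduce new binary variables at every point of the spatial discretization.

### 1.1 Contribution

Our main result, Theorem 3, strengthens [4, Thm. 3] in two ways.

First, monotonicity suffices. We need no convexity or differentiability of $g$ and $b$, and no sign condition on the form functions. The structural reason is Theorem 1, which describes the graph of the solution operator over the binary controls by convex constraints. It contains the concavity theorem of [4] as a special case.

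Second, we go beyond finiteness. For $n$ binary controls and a feasibility tolerance $\varepsilon\in(0,1]$, our algorithm solves $O(\log(2/\varepsilon))$ mixed-integer linear programs (MILPs) whose only integer variables are the controls. Apart from the description of $\mathcal U$, each has

$$O\big(k+n\log(2/\varepsilon)+\varepsilon^{-1-2D/(1+\theta)}\big)$$

variables and constraints. Here $D=d$ if $b=0$, and $D=\max\{d,2d-2\}$ otherwise. The number $\theta\in[0,1]$ is a Hölder exponent of the nonlinearities, and $\theta=0$ is always admissible. The constants depend on $\Omega$ and on a priori bounds for the data, and not otherwise on $n$ or $\mathcal U$. Theorem 6 shows that the cuts of [4] admit no polynomial bound of this kind, even for convex nonlinearities.

For Hölder continuous states, the tolerance can be imposed pointwise. If in addition the costs are polynomially bounded integers, MILPs of polynomial size give the exact optimum for all but a small set of shifts of the state bounds (Theorem 4). Theorem 5 covers mixed-integer controls up to the tolerance. All these bounds concern the number and size of the MILPs, not the time needed to solve them. As in the analysis of [4], PDEs and integrals are assumed to be evaluated exactly.

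Several ingredients are known. The closest precedent for our convexification is due to Tasseff et al. [22], who use strong duality to obtain an exact mixed-integer convex model of water network design. Identifying a relaxed solution by monotonicity and an energy identity goes back to Minty [19]; see [8] for related arguments with Young measures and [15] for a recent concentration result for parabolic equations. Local averaging with an a priori error allowance is used in [16,21]. That extra variables can shorten outer approximation exponentially is known in finite dimensions [13,17]. What we add is a finite relaxation of the undiscretized problem without new integer variables, with an error estimate that needs no modulus of continuity of the nonlinearity, and its exponential separation from cuts in the control space.

### 1.2 Outline

Section 2 fixes the assumptions. Section 3 contains the convexification in function space, and Section 4 derives the master problem from it. The algorithm is analyzed in Section 5. Sections 6 and 7 deal with pointwise feasibility and mixed-integer controls, and Section 8 proves the lower bounds.

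## 2 Standing Assumptions and Known Results

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose boundary $\Gamma$ is split into measurable parts $\Gamma_D$ and $\Gamma_N$. We equip $V=\{v\in H^1(\Omega): v=0 \text{ a.e. on }\Gamma_D\}$ with the $H^1$-norm and set $Y=V\cap L^\infty(\Omega)$. The operator $A:V\to V^*$ is given by

$$\langle Ay,v\rangle=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_jy\,\partial_iv+\sum_i a_i\,\partial_iy\,v+a_0\,yv\Big)\mathrm dx$$

with coefficients in $L^\infty(\Omega)$. For some $\alpha>0$, it satisfies

$$\langle Av,v\rangle\ge\alpha\|v\|_V^2\quad\forall\,v\in V.\tag{1}$$

The form functions satisfy $\psi_i\in L^{r_1}(\Omega)$ and $\phi_i\in L^{r_2}(\Gamma_N)$, where $r_1>d/2$, $r_2>d-1$, and $r_1,r_2\ge1$. We write $B_i\in V^*$ for integration against the $i$-th form function and put $Bu=\sum_iu_iB_i$.

It is convenient to merge the two nonlinearities. If $b=0$, let $X=\Omega$ and $D=d$. Otherwise, let $X=\Omega\cup\Gamma_N$ and $D=\max\{d,2d-2\}$. Let $\mu$ be the Lebesgue measure on $\Omega$ and the surface measure on $\Gamma$. We denote the inner product and norm of $L^2(X)$ by $(\cdot,\cdot)$ and $\|\cdot\|$. Embedding and trace define an operator $E:V\to L^2(X)$, whose norm is bounded by a constant $C_E$ depending only on $\Omega$. The function $\gamma:X\times\mathbb R\to\mathbb R$ equals $g$ on $\Omega$ and $b$ on $\Gamma_N$. We require:

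(a) $\gamma(\cdot,s)\in L^\infty(X)$ for every $s\in\mathbb R$.

(b) $\gamma(x,\cdot)$ is continuous and non-decreasing for almost every $x\in X$.

The boundedness in (a) is part of the standard existence theory, on which [4] also relies. The weak form of the state equation is

$$Ay+E^*\gamma(\cdot,Ey)=Bu.\tag{2}$$

The following result is classical; see [5] and [23, Chapter 4].

**Proposition 1** *For every $u\in\mathbb R^n$, equation (2) has a unique solution $S(u)\in Y$. There is a constant $c_\infty$, independent of $u$, the form functions, and the nonlinearities, such that*

$$\|S(u)\|_{L^\infty(\Omega)}\le c_\infty\Big(\big\|\textstyle\sum_{i\le\ell} u_i\psi_i-g(\cdot,0)\big\|_{L^{r_1}(\Omega)}+\big\|\sum_{i>\ell} u_i\phi_i-b(\cdot,0)\big\|_{L^{r_2}(\Gamma_N)}\Big).$$

Except in Section 7, we assume $\mathcal U=\{u\in\{0,1\}^n:Gu\le h\}$. Bounded integer controls reduce to this case by binary expansion, with one variable fixed to 1 for the constant term.

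Choose $R_0>0$ with $|S(u)|\le R_0$ for all $u\in[0,1]^n$. Projecting the argument $s$ of $\gamma(x,s)$ onto $[-R_0,R_0]$ changes none of these states. We may thus assume $|\gamma|\le Q$ for a constant $Q$. Proposition 1, applied to nonlinearities that do not depend on $s$, provides $R\ge R_0$ and $\Lambda$ such that

$$\|A^{-1}(Bu-E^*q)\|_{L^\infty(\Omega)}\le R,\qquad\|Bu-E^*q\|_{V^*}\le\Lambda\tag{3}$$

for all $u\in[0,1]^n$ and all measurable $q$ with $|q|\le Q$. In particular, $\|S(u)\|_V\le\Lambda/\alpha$. We further fix $\theta\in[0,1]$ and $L$ with

$$|\gamma(x,s)-\gamma(x,s')|\le L|s-s'|^\theta\quad\text{for a.a. }x\text{ and all }s\neq s'.\tag{4}$$

This is no additional assumption, as one may take $\theta=0$ and $L=2Q$.

Finally, each $f_l(\cdot,s)$ is integrable, and each $f_l(x,\cdot)$ is Lipschitz continuous on $[-R,R]$, uniformly in $x$. We scale the constraints so that the Lipschitz constant is at most 1 and define

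$$J_l(u)=c_l^\top u+\int_\Omega f_l(x,S(u)(x))\,\mathrm dx .$$

A control $u\in\mathcal U$ is *$\varepsilon$-feasible* if $J_l(u)\le\varepsilon$ for all $l$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\Omega,\alpha,\Lambda,Q,R$, and $L$. They remain bounded as $n$ grows if $A$, $g$, and $b$ are fixed and the sums $\sum_i|\psi_i|$ and $\sum_i|\phi_i|$ remain bounded in $L^{r_1}$ and $L^{r_2}$.

*Example 1* Divide the unit square into $n$ parts $P_i$, each of which is either a heater or a cooler, and consider $-\Delta y+y^3=100\sum_i\pm u_i\chi_{P_i}$ with homogeneous Dirichlet conditions and bounds $y_{\min}\le y\le y_{\max}$. This is a test problem of [4] with coolers and an upper bound added. The states take both signs, so the convexity assumption of [4] fails. Our assumptions hold with $\theta=1$, $D=2$, and constants independent of $n$.

## 3 Convexification in function space

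We replace the value of the state at each point by a probability distribution, which makes (2) linear. Testing (2) with the state gives an energy identity that is convex except for the term $\langle Bu,y\rangle$. At binary controls, this term can be linearized exactly [18].

Let $M_i$ be $R$ times the $L^1$-norm of the $i$-th form function. We measure the fractionality of $u\in[0,1]^n$ by $F(u)=2\sum_iM_i\min\{u_i,1-u_i\}$ and consider the inequalities

$$w_i\le M_iu_i,\qquad w_i\le\langle B_i,y\rangle+M_i(1-u_i),\qquad i=1,\dots,n.\tag{5}$$

**Lemma 1** *Let $u\in[0,1]^n$ and $y\in Y$ with $|y|\le R$. Then $w_i=u_i\langle B_i,y\rangle$ satisfies (5), and every solution $w$ of (5) satisfies $\sum_iw_i\le\langle Bu,y\rangle+F(u)$.*

*Proof* The trace of $y$ is also bounded by $R$, so $|\langle B_i,y\rangle|\le M_i$. This gives the first claim. The two inequalities in (5) bound $w_i-u_i\langle B_i,y\rangle$ by $2M_iu_i$ and $2M_i(1-u_i)$, respectively. □

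Let $I\subseteq[-R,R]$ be a compact interval containing the values of $S(u)$ for all $u\in\operatorname{conv}(\mathcal U)$. For a weakly measurable family $\nu=(\nu_x)_{x\in X}$ of probability measures on $I$, write $\nu[f](x)=\int_If(x,s)\,\mathrm d\nu_x(s)$. Put

$$\beta=\alpha/(2C_E^2).$$

Let $\mathcal K$ consist of all $(u,y,\nu,w)$ with $u\in\operatorname{conv}(\mathcal U)$, $y\in V$, and $w\in\mathbb R^n$ that satisfy (5) and

$$Ey=\nu[s],\qquad Ay+E^*\nu[\gamma]=Bu,\tag{6}$$

$$\langle Ay,y\rangle-\beta\|Ey\|^2+\int_X\nu[s\gamma+\beta s^2]\,\mathrm d\mu\le\sum_iw_i.\tag{7}$$

The two terms containing $\beta$ cancel if all $\nu_x$ are Dirac measures. In general, they use part of the coercivity of $A$ to penalize the variance of $\nu$. This is what allows non-convex integrands $f_l$, even where $\gamma$ is flat.

**Theorem 1** *Under the standing assumptions, the following holds.*

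*(i) The set $\mathcal K$ is convex. For every $u\in\operatorname{conv}(\mathcal U)$, it contains a point $(u,y,\nu,w)$ with $y=S(u)$ and $\nu_x=\delta_{Ey(x)}$.*

*(ii) Every point of $\mathcal K$ satisfies*

$$\frac\alpha2\|y-S(u)\|_V^2+\beta\int_X\nu\big[|s-ES(u)|^2\big]\,\mathrm d\mu\le F(u).$$

*In particular, if $u$ is binary, then $y=S(u)$ and $\nu_x=\delta_{Ey(x)}$ almost everywhere.*

*(iii) If $\gamma(x,\cdot)$ is convex on $I$ for almost all $x$, then $y\le S(u)$ at every point of $\mathcal K$.*

*Proof* (i) The quadratic form in (7) is bounded below by $\frac\alpha2\|y\|_V^2$ and is hence convex. All other terms in (5)–(7) are affine. For the stated point, choose $w_i=u_i\langle B_i,y\rangle$. Then (7) holds with equality, being (2) tested with $y$.

(ii) Put $y^*=S(u)$, $q^*=\gamma(\cdot,Ey^*)$, $q=\nu[\gamma]$, and $e=y-y^*$, so that $Ae=E^*(q^*-q)$. By monotonicity and (6),

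$$\begin{aligned}0&\le\int_X\nu[(s-Ey^*)(\gamma-q^*)]\,\mathrm d\mu=\int_X\nu[s\gamma]\,\mathrm d\mu-(Ey,q)+(Ee,q-q^*)\\&=\int_X\nu[s\gamma]\,\mathrm d\mu+\langle Ay,y\rangle-\langle Bu,y\rangle-\langle Ae,e\rangle.\end{aligned}$$

Since $|y|\le R$ by (6), we can use Lemma 1 in (7) and obtain

$$\langle Ae,e\rangle+\beta\Big(\int_X\nu[s^2]\,\mathrm d\mu-\|Ey\|^2\Big)\le F(u).$$

The bracket equals $\int_X\nu[|s-Ey^*|^2]\,\mathrm d\mu-\|Ee\|^2$. The claim follows from (1) and $\beta\|Ee\|^2\le\frac\alpha2\|e\|_V^2$.

(iii) Jensen's inequality gives $q\ge\gamma(\cdot,Ey)$, so $q\ge q^*$ wherever $Ee>0$. Testing with $e^+=\max\{e,0\}\in V$ yields

$$\alpha\|e^+\|_V^2\le\langle Ae^+,e^+\rangle=\langle Ae,e^+\rangle=(q^*-q,(Ee)^+)\le0.\qquad\square$$

*Remark 1* Under the convexity assumption of [4], the interval $I$ can be chosen such that (iii) applies. Taking a convex combination of two points from (i) then shows that $S$ is pointwise concave, which is [4, Thm. 2]. Moreover, every point of $\mathcal K$ with $y\ge y_{\min}$ has $S(u)\ge y_{\min}$ and thus satisfies all tangent cuts of [4], also for fractional $u$.

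## 4 The master problem

We now pass to finitely many variables by averaging over cells and restricting the measures to finitely many levels. For a finite partition $\mathcal T$ of $X$ into sets of positive measure, up to a null set, let $P$ be the orthogonal projection of $L^2(X)$ onto the cellwise constant functions. We identify such a function $p$ with its vector of values $(p_T)_{T\in\mathcal T}$.

**Lemma 2** *For every $\delta\in(0,1]$, there is a partition with $N=O(\delta^{-D})$ cells, each contained in $\Omega$ or in $\Gamma_N$, such that*

$$\|Ev-PEv\|\le\delta\|v\|_V\quad\forall\,v\in V.\tag{8}$$

*Proof* Intersect $\Omega$ with a grid of cubes of side $h\le1$, obtaining $O(h^{-d})$ cells. On each cell, the mean is the best constant approximation in $L^2$. Extend $v$ boundedly to $H^1(\mathbb R^d)$ and apply Poincaré's inequality on each full cube. Summation bounds the squared error on $\Omega$ by $Ch^2\|v\|_V^2$.

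Suppose that $X$ includes $\Gamma_N$. For $d=1$, its points serve as cells. For $d\ge2$, intersect $\Gamma_N$ with a grid of side $h'\le1$, obtaining $O(h'^{\,1-d})$ cells. For a cube $K$ meeting $\Gamma$, let $\Gamma_K$ be the part of $\Gamma$ in the concentric cube of side $3h'$. As $\Gamma$ is Lipschitz, $\mu(\Gamma_K)\ge h'^{\,d-1}/C$. The squared error on $K\cap\Gamma_N$ is therefore at most

$$\frac1{\mu(\Gamma_K)}\iint_{\Gamma_K\times\Gamma_K}|v(x)-v(x')|^2\le Ch'\iint_{\Gamma_K\times\Gamma_K}\frac{|v(x)-v(x')|^2}{|x-x'|^d}.$$

The sets $\Gamma_K$ have bounded overlap, and the trace is continuous into $H^{1/2}(\Gamma)$ [10]. Hence the sum is at most $Ch'\|v\|_V^2$. Choose $h$ and $h'$ as small multiples of $\delta$ and $\delta^2$. □

Fix an accuracy parameter $\sigma\in(0,1]$ and take this partition for $\delta=\sigma^{2/(1+\theta)}\le\sigma$. The mean $\gamma_T(s)$ of $\gamma(\cdot,s)$ over $T$ is continuous, non-decreasing, and bounded by $Q$ in absolute value. With $m=\lceil2(R+Q)/\sigma\rceil$, choose levels

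$$-R=s_{T0}<\dots<s_{Tm}=R$$

at which $s+\gamma_T(s)$ has equal increments. Between consecutive levels, both $s$ and $\gamma_T(s)$ then increase by at most $\sigma$. Given weights $\lambda_{Tj}$, we write $\lambda_T[f]=\sum_j\lambda_{Tj}f(s_{Tj})$.

For $(u,p)\in\mathbb R^n\times\mathbb R^N$, define

$$\hat y=A^{-1}(Bu-E^*p),\qquad v=PE\hat y,\qquad\Theta(u,p)=\langle A\hat y,\hat y\rangle-\beta\|v\|^2.$$

The first two expressions are linear in $(u,p)$, and their coefficients are obtained from $n+N$ linear PDEs. The third is a positive semidefinite quadratic form. By (3), it is at most $\bar\Theta=\Lambda^2/\alpha$ whenever $u\in[0,1]^n$ and $|p|\le Q$.

**Lemma 3** *There is a polyhedron $\Pi$, described by $O((n+N)\log(2/\sigma))$ linear inequalities and auxiliary continuous variables, such that*

$$\Theta(u,p)\le t\le\bar\Theta\quad\Longrightarrow\quad(u,p,t)\in\Pi\quad\Longrightarrow\quad\Theta(u,p)\le t+\sigma^2.$$

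*Proof* For $\zeta\in(0,1]$, Ben-Tal and Nemirovski [2] construct a linear system with $O(n'\log(2/\zeta))$ inequalities and variables whose projection onto $(z,\tau)\in\mathbb R^{n'}\times\mathbb R$ contains $\{|z|\le\tau\}$ and is contained in $\{|z|\le(1+\zeta)\tau\}$. Write $\Theta(u,p)=|Z(u,p)|^2$ with a square matrix $Z$. Apply this result with

$$z=(2Z(u,p),\,t-1),\qquad\tau=t+1,\qquad\zeta=\sigma^2/(1+\bar\Theta)^2,$$

and add $0\le t\le\bar\Theta$. The inequality $|z|\le\tau$ is equivalent to $\Theta\le t$. The inequality $|z|\le(1+\zeta)\tau$ implies $4\Theta\le4t+3\zeta(t+1)^2\le4t+3\sigma^2$. □

Define the constants

$$C_2=1+(1+\beta)\mu(X)+L\mu(X)^{\frac{1-\theta}2}\Big(\frac\Lambda\alpha\Big)^{1+\theta}+\frac{Q^2\mu(X)}{2\alpha},\qquad C_1=\frac{C_2}\beta+\frac{\Lambda^2}{\alpha^2},\qquad C_0=\sqrt{|\Omega|\,C_1}.$$

The *master problem* $(\mathrm M_\sigma)$ is to minimize $c^\top u$ over $u\in\mathcal U$ and continuous variables $\lambda,p,w,t$, subject to

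$$\lambda\ge0,\qquad\lambda_T[1]=1,\qquad\lambda_T[s]=v_T,\qquad\lambda_T[\gamma_T]=p_T\qquad\forall\,T\in\mathcal T,\tag{9a}$$

$$(u,\hat y,w)\text{ satisfies (5)},\qquad(u,p,t)\in\Pi,\tag{9b}$$

$$t+\sum_T\mu(T)\,\lambda_T[s\gamma_T+\beta s^2]\le\sum_iw_i+(1+\beta)\mu(X)\sigma^2,\tag{9c}$$

$$c_l^\top u+\sum_{T\subseteq\Omega}\int_T\lambda_T[f_l(x,\cdot)]\,\mathrm dx\le C_0\sigma,\qquad l=1,\dots,k.\tag{9d}$$

All constraints are linear. Equations (9a) form the usual convex combination model of a piecewise linear function, but without the binary variables that confine the weights to adjacent levels. The single inequality (9c) takes over their role for all cells at once.

For the analysis, we introduce

$$\mathrm{Cov}=\sum_T\mu(T)\big(\lambda_T[s\gamma_T]-v_Tp_T\big),\qquad\mathrm{Var}=\sum_T\mu(T)\big(\lambda_T[s^2]-v_T^2\big).$$

Since $p$ is cellwise constant, we have $\langle A\hat y,\hat y\rangle=\langle Bu,\hat y\rangle-(p,v)$, and hence

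$$\Theta(u,p)+\sum_T\mu(T)\,\lambda_T[s\gamma_T+\beta s^2]-\langle Bu,\hat y\rangle=\mathrm{Cov}+\beta\,\mathrm{Var}.\tag{10}$$

**Lemma 4** *Every $u\in[0,1]^n$ extends to a solution of (9a)–(9c).*

*Proof* Let $\hat\gamma_T$ be the piecewise linear interpolant of $\gamma_T$ at the chosen levels. If $|p|\le Q$, then $|v|\le R$ by (3). Thus $p\mapsto(\hat\gamma_T(v_T))_T$ maps $[-Q,Q]^N$ continuously into itself and has a fixed point $p$ by Brouwer's theorem.

Write each $v_T$ as a convex combination of two consecutive levels. The resulting weights satisfy (9a). The increments of $s$ and $\gamma_T$ between these levels are at most $\sigma$, so $\mathrm{Cov}$ and $\mathrm{Var}$ are at most $\mu(X)\sigma^2$. Set $w_i=u_i\langle B_i,\hat y\rangle$ and $t=\Theta(u,p)$. Lemmas 1 and 3 give (9b), and (10) gives (9c). □

The next estimate compares an arbitrary solution of the finite system with the exact state.

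**Lemma 5** *Every solution of (9a)–(9c) with $u\in[0,1]^n$ satisfies*

$$\sum_T\int_T\lambda_T\big[|s-ES(u)(x)|^2\big]\,\mathrm d\mu(x)\le C_1\sigma^2+F(u)/\beta.$$

*Proof* By (9a), we have $|p|\le Q$ and hence $|\hat y|\le R$. Combining (9c) and (10) with Lemmas 1 and 3 yields

$$\mathrm{Cov}+\beta\,\mathrm{Var}\le\big(1+(1+\beta)\mu(X)\big)\sigma^2+F(u).\tag{11}$$

Put $y=S(u)$, $q=\gamma(\cdot,Ey)$, $\bar y=PEy$, and $\bar q=Pq$. For almost every $x\in T$ and all $s$, we claim that

$$(s-\bar y_T)\big(\gamma(x,s)-q(x)\big)\ge-L\,|Ey(x)-\bar y_T|^{1+\theta}.$$

By monotonicity, the product can be negative only if $s$ lies between $\bar y_T$ and $Ey(x)$. In that case, the absolute values of its factors are at most $|Ey(x)-\bar y_T|$ and, by (4), $L|Ey(x)-\bar y_T|^\theta$. This proves the claim.

Average the inequality with the weights $\lambda_T$, integrate over $T$, and sum over all cells. By (9a), the left-hand side becomes $\mathrm{Cov}+(v-\bar y,p-\bar q)$. On the right, we use Hölder's inequality, (8), $\|y\|_V\le\Lambda/\alpha$, and $\delta^{1+\theta}=\sigma^2$. The result is

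$$(v-\bar y,\bar q-p)\le\mathrm{Cov}+L\mu(X)^{\frac{1-\theta}2}(\Lambda/\alpha)^{1+\theta}\sigma^2.\tag{12}$$

The error $e=\hat y-y$ satisfies $Ae=E^*(q-p)$ and $PEe=v-\bar y$. Therefore

$$\alpha\|e\|_V^2\le(q-p,Ee)=(\bar q-p,v-\bar y)+(q,Ee-PEe).$$

By (8) and Young's inequality, the last term is at most

$$Q\mu(X)^{1/2}\sigma\|e\|_V\le\frac\alpha2\|e\|_V^2+\frac{Q^2\mu(X)}{2\alpha}\sigma^2.$$

Together with (11) and (12), this gives

$$\frac\alpha2\|e\|_V^2+\beta\,\mathrm{Var}\le C_2\sigma^2+F(u).\tag{13}$$

The expression in the lemma equals $\mathrm{Var}+\|v-Ey\|^2$. By orthogonality and (8),

$$\|v-Ey\|^2=\|PEe\|^2+\|Ey-PEy\|^2\le\frac\alpha{2\beta}\|e\|_V^2+\frac{\Lambda^2}{\alpha^2}\sigma^2.$$

The assertion now follows from (13). □

By the *size* of a master problem, we mean its number of variables and constraints, not counting $Gu\le h$.

**Theorem 2** *Under the standing assumptions, every feasible control of* (P) *extends to a feasible solution of $(\mathrm M_\sigma)$. Conversely, the control in every feasible solution of $(\mathrm M_\sigma)$ is $2C_0\sigma$-feasible. The only integer variables are the controls, and the size is*

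$$O\big(k+n\log(2/\sigma)+\sigma^{-1-2D/(1+\theta)}\big).$$

*Proof* Consider any solution of (9a)–(9c) with binary $u$, so that $F(u)=0$. By the Lipschitz continuity of $f_l$, the Cauchy–Schwarz inequality, and Lemma 5, the left-hand side of (9d) differs from $J_l(u)$ by at most

$$\sum_{T\subseteq\Omega}\int_T\lambda_T\big[|s-S(u)(x)|\big]\,\mathrm dx\le\sqrt{|\Omega|\,C_1}\,\sigma=C_0\sigma.$$

If $u$ is feasible for (P), the solution from Lemma 4 thus satisfies (9d). Conversely, (9d) implies $J_l(u)\le2C_0\sigma$. For the size, note that there are $N(m+1)=O(N/\sigma)$ weights, that $N=O(\sigma^{-2D/(1+\theta)})$, and that $\Pi$ contributes $O((n+N)\log(2/\sigma))$. □

## 5 Outer Approximation Algorithm

The algorithm tightens the master problem until its optimizer passes a feasibility test against the original PDE. Its input includes a tolerance $\varepsilon\in[0,1]$.

**Outer Approximation Algorithm for (P)**

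1. Set $\sigma:=1$.
2. Solve $(\mathrm M_\sigma)$. If it has no feasible solution, report that (P) is infeasible and stop. Otherwise, let $u^*$ be the control in an optimal solution.
3. Compute $S(u^*)$ from (2).
4. If $J_l(u^*)\le\varepsilon$ for all $l$, return $u^*$.
5. Halve $\sigma$ and continue with Step 2.

**Theorem 3** *Let the standing assumptions of Section 2 hold.*

*(i) For $\varepsilon=0$, the algorithm stops after finitely many iterations. It returns an optimal solution of* (P) *or correctly reports infeasibility.*

*(ii) For $\varepsilon\in(0,1]$, it stops after $O(\log(2/\varepsilon))$ iterations. It correctly reports infeasibility or returns an $\varepsilon$-feasible control that costs no more than any feasible control. Every master problem has size*

$$O\big(k+n\log(2/\varepsilon)+\varepsilon^{-1-2D/(1+\theta)}\big).$$

*Apart from one semilinear PDE per iteration, a total of $n+O(\varepsilon^{-2D/(1+\theta)})$ linear PDEs is solved. The constants depend only on $\Omega,\alpha,\Lambda,Q,R$, and $L$.*

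*Proof* By Theorem 2, each master problem is a relaxation of (P). Hence a report of infeasibility is correct, and $c^\top u^*$ never exceeds the cost of a feasible control.

(i) Since $\mathcal U$ is finite, there is $\varepsilon_*>0$ such that every $\varepsilon_*$-feasible control is feasible. Once $2C_0\sigma\le\varepsilon_*$, Theorem 2 forces the algorithm to stop in Step 2 or Step 4. A returned control is feasible and therefore optimal.

(ii) In the same way, the algorithm stops at the latest when $2C_0\sigma\le\varepsilon$. All values of $\sigma$ that occur are thus at least $\min\{1,\varepsilon/(4C_0)\}$. This bounds the number of iterations and, by Theorem 2, the sizes. The $n$ functions $A^{-1}B_i$ are computed once. Each iteration needs one further linear solve per cell, and the bounds on the numbers of cells form a geometric series. □

*Remark 2* For the constraint $y\ge y_{\min}$, part (i) is [4, Thm. 3] without convexity, differentiability, or randomization. In part (ii), the returned control satisfies $\|(y_{\min}-S(u^*))^+\|_{L^1(\Omega)}\le\varepsilon$. In Example 1, the size is $O(n\log(2/\varepsilon)+\varepsilon^{-3})$ for any combinatorial constraints.

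## 6 Pointwise feasibility and exact solutions

In this section only, we require

**Assumption 1** *There are $L_S\ge1$ and $\rho\in(0,1]$ such that $|S(u)(x)-S(u)(x')|\le L_S|x-x'|^\rho$ for all $u\in\mathcal U$ and $x,x'\in\Omega$.*

Sufficient conditions for mixed boundary value problems are given in [11]. Constants may now also depend on $L_S$ and $\rho$. For $y_{\min},y_{\max}\in L^\infty(\Omega)$ and $\tau\in\mathbb R$, consider

$$\min\ c^\top u\quad\text{s.t.}\quad u\in\mathcal U,\quad y_{\min}-\tau\le S(u)\le y_{\max}+\tau\ \text{ a.e. in }\Omega,\qquad(\mathrm P_\tau)$$

with optimal value $\operatorname{opt}(\tau)\in\mathbb R\cup\{\infty\}$. Put $\varkappa=(1+d/\rho)(1+2D/(1+\theta))$.

**Corollary 1** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. Using $O(\log(2/\varepsilon))$ master problems of size $O(n\log(2/\varepsilon)+\varepsilon^{-\varkappa})$, one can either prove that $(\mathrm P_\tau)$ is infeasible or find a feasible control of $(\mathrm P_{\tau+\varepsilon})$ with cost at most $\operatorname{opt}(\tau)$.*

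*Proof* We first regularize the bounds by setting

$$\underline y(x)=\operatorname*{ess\,sup}_{x'\in\Omega}\big(y_{\min}(x')-L_S|x-x'|^\rho\big),\qquad\overline y(x)=\operatorname*{ess\,inf}_{x'\in\Omega}\big(y_{\max}(x')+L_S|x-x'|^\rho\big).$$

Both functions are $\rho$-Hölder continuous with constant $L_S$. At Lebesgue points of the bounds, $\underline y\ge y_{\min}$ and $\overline y\le y_{\max}$. Conversely, by Assumption 1, every feasible state of $(\mathrm P_\tau)$ lies between $\underline y-\tau$ and $\overline y+\tau$. Thus $(\mathrm P_\tau)$ is the instance of (P) with $k=1$, $c_1=0$, and

$$f_1(x,s)=\max\{0,\ \underline y(x)-\tau-s,\ s-\overline y(x)-\tau\}.$$

The function $f_1(\cdot,S(u))$ has Hölder constant $2L_S$. If it exceeds $\varepsilon$ at some point, it is at least $\varepsilon/2$ within distance $(\varepsilon/(4L_S))^{1/\rho}$ of that point. Since $\Omega$ is Lipschitz, this implies $J_1(u)\ge\varepsilon^{1+d/\rho}/C$ for a constant $C\ge1$. Apply Theorem 3(ii) with half of this number as the tolerance. □

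A tolerance is harmless unless the optimal value jumps nearby. This observation, familiar from smoothed analysis [1], leads to exact solutions.

**Theorem 4** *Let Assumption 1 hold, let $c\in\mathbb Z^n$ and $\eta\in(0,1)$, and put $\varepsilon=\eta/(2\|c\|_1+2)$. For all $\tau\in\mathbb R$ outside a set of measure at most $\eta$, two applications of Corollary 1 solve $(\mathrm P_\tau)$ exactly and certify the answer. The master problems have size polynomial in $n$, $\|c\|_1$, and $1/\eta$.*

*Proof* The function $\operatorname{opt}$ is non-increasing and takes at most $\|c\|_1+2$ values, including $\infty$. Hence it has at most $\|c\|_1+1$ jumps, and $\operatorname{opt}(\tau-\varepsilon)=\operatorname{opt}(\tau+\varepsilon)$ outside a set of measure at most $\eta$. For such $\tau$, apply Corollary 1 at the levels $\tau$ and $\tau-\varepsilon$.

If the common value is $\infty$, the first application must prove that $(\mathrm P_\tau)$ is infeasible. Otherwise, the applications return controls $u'$ and $u''$, where $u''$ is feasible for $(\mathrm P_\tau)$ and

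$$c^\top u''\le\operatorname{opt}(\tau-\varepsilon)=\operatorname{opt}(\tau+\varepsilon)\le c^\top u'\le\operatorname{opt}(\tau).$$

Thus $u''$ attains the lower bound $c^\top u'$, which certifies its optimality. □

## 7 Mixed-integer controls and tracking-type objectives

Now let $\mathcal U=\{u\in[0,1]^n:Gu\le h,\ u_i\in\{0,1\}\text{ for }i\in\mathcal I\}$ for an index set $\mathcal I$. We expand the continuous controls into binary digits, a standard device for bilinear terms [6].

**Theorem 5** *Under the remaining standing assumptions, Theorem 3(ii) holds for mixed-integer controls if the master problem is given $\lceil\log_2(1/\sigma)\rceil$ binary variables per continuous control. If the algorithm does not stop for $\varepsilon=0$, then every accumulation point of its iterates is optimal for* (P).

*Proof* Put $K=\lceil\log_2(1/\sigma)\rceil$ and $\bar u_i=u_i$ for $i\in\mathcal I$. For $i\notin\mathcal I$, require

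$$\bar u_i=\sum_{j=1}^K2^{-j}\xi_{ij},\qquad\xi_{ij}\in\{0,1\},\qquad0\le u_i-\bar u_i\le2^{-K}.$$

Every $u\in\mathcal U$ has such a representation. Impose (9a)–(9c) on $\bar u$, with one change: for $i\notin\mathcal I$, set $w_i=\sum_j2^{-j}w_{ij}$ and apply the $i$-th pair of inequalities in (5) to each $(\xi_{ij},w_{ij})$ instead of $(\bar u_i,w_i)$. Then $w_i=\bar u_i\langle B_i,\hat y\rangle$ is attainable, and $\sum_iw_i\le\langle B\bar u,\hat y\rangle$ always holds. These are the only properties of (5) used in Lemmas 4 and 5. Both lemmas therefore apply to $\bar u$, with $F$ replaced by zero.

Since $(u-\bar u)/\sigma\in[0,1]^n$, monotonicity and (3) yield

$$\alpha\|S(u)-S(\bar u)\|_V\le\|B(u-\bar u)\|_{V^*}\le\sigma\Lambda.$$

Keep $u$ in the objective and in (9d), and increase $C_0$ by $|\Omega|^{1/2}\Lambda/\alpha$. The proofs of Theorems 2 and 3(ii) then apply unchanged, as the size grows only by $O(n\log(2/\sigma))$.

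In an infinite run, $\sigma\to0$. The set $\mathcal U$ is compact and the $J_l$ are continuous, so accumulation points are feasible. They are optimal because the cost of each iterate is a lower bound. □

*Remark 3* An objective of the same form as $J_l$ can be moved into the constraints by means of a bounded continuous variable with form function zero. It is then minimized up to an additive error $\varepsilon$. After scaling, this covers $\|S(u)-y_d\|_{L^p(\Omega)}^p$ for $y_d\in L^\infty(\Omega)$ and $1\le p<\infty$. For these objectives, we claim only $\varepsilon$-optimality, whereas [4] obtains exact termination for binary controls under its convexity and sign assumptions.

## 8 Lower bounds for cuts in the control space

A *control-space method* repeatedly minimizes $c^\top u$ over $\mathcal U$, subject to accumulated cuts, until the optimizer is $\varepsilon$-feasible or no point remains. A *cut* is any linear inequality in $u$ alone that holds for all $u\in\{0,1\}^n$ satisfying the state constraints. If the nonlinearities are convex on $\mathbb R$, the tangent cuts of [4] are of this kind, and so are its cuts derived from submodularity.

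Our proof uses the hiding set technique of Kaibel and Weltge [14]. The first construction is a PDE counterpart of the ball example in [13].

**Theorem 6** *For every $d$, there are $\kappa\ge1$ and $\varepsilon_0>0$ with the following property. Let $\Omega=(0,1)^d$, $\Gamma_N=\Gamma$, $A=-\kappa\Delta+1$, $g(y)=(y^+)^2$, and $b=0$.*

*(i) For $n=2m^d$ with $m$ sufficiently large, there is an instance whose only state constraint is $y\ge y_{\min}$ and on which every control-space method with $\varepsilon\le\varepsilon_0n^{-4/d}$ needs at least $e^{n/16}$ cuts.*

*(ii) For every even $n$, there is an instance with non-negative form functions and one linear constraint in control and state on which every control-space method with $\varepsilon\le\varepsilon_0$ needs at least $e^{n/8}/(n+1)$ cuts.*

*In both families, $\theta=1$ is admissible, and $\alpha,\Lambda,Q,R,L$ can be chosen independently of $n$.*

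*Proof* Let $W$ be the set of minimizers of $c^\top u$ over $\mathcal U$. In both instances, no point of $W$ will be $\varepsilon$-feasible, so that all of $W$ must be cut off. We use two facts. First, let $u\wedge u'$ and $u\vee u'$ denote the componentwise minimum and maximum. If both satisfy the state constraint, no cut removes both $u$ and $u'$, because $u+u'=(u\wedge u')+(u\vee u')$. Second, by Hoeffding's inequality, a Hamming ball of radius $N/4$ in an $N$-dimensional cube has at most $2^Ne^{-N/8}$ points.

(i) Choose a non-zero $\varphi\in C_c^\infty((\frac14,\frac34)^d)$ with $|\varphi|\le1$ that is odd under $x_1\mapsto1-x_1$. Then

$$a:=\int(\varphi^+)^2\,\mathrm dx=\int((-\varphi)^+)^2\,\mathrm dx>0.$$

Divide $\Omega$ into $N=m^d$ cubes of side $h=1/m$ with lower corners $x^j$, and put $\varphi_j(x)=h^2\varphi((x-x^j)/h)$. Cube $j$ carries two controls $u_{j,+}$ and $u_{j,-}$ with form functions $\pm(-\kappa\Delta\varphi_j+\varphi_j)$. These are bounded independently of $m$ and supported in their own cubes, which gives the uniformity of the constants.

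For binary $u$, put $\omega_j=u_{j,+}-u_{j,-}$ and $z=\sum_j\omega_j\varphi_j$, and let $|\omega|$ count the non-zero entries of $\omega$. Then $y=S(u)$ has the form $y=z-r$ with $Ar=g(y)$. The maximum principle gives $r\ge0$, so $y\le z\le h^2$ and $0\le g(y)\le h^4$. Since $A1=1$, it also gives $r\le h^4$. Consequently, $|g(y)-g(z)|\le2h^6$. Testing with 1 shows $\int r=\int g(y)$, while $\int g(z)=ah^4|\omega|/N$.

Next, $r$ solves $-\kappa\Delta r=g(y)-r$ with homogeneous Neumann conditions, and the right-hand side has mean zero and is bounded by $h^4$. After even reflection, $r-\int r$ is thus the convolution of $(g(y)-r)/\kappa$ with the integrable Green's function of a torus. Hence $|r-\int r|\le C_dh^4/\kappa$. For $\kappa=\max\{1,64C_d/a\}$ and $2h^2\le a/64$, we obtain

$$\Big|\,r-ah^4\frac{|\omega|}N\Big|\le\frac{ah^4}{32}\quad\text{in }\Omega.\tag{14}$$

Set $y_{\min}=-\sum_j|\varphi_j|-\frac78ah^4$. By (14), the state constraint holds whenever $|\omega|\le3N/4$. If $|\omega|=N$, it is violated by at least $3ah^4/32$ on the set where all $\varphi_j$ vanish. This set has measure at least $1/2$, so the $L^1$-violation exceeds $\varepsilon_0n^{-4/d}$ for any $\varepsilon_0\le a/32$.

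Let $\mathcal U$ be defined by $u_{j,+}+u_{j,-}\le1$ for all $j$, and let all costs be $-1$. Then $W$ corresponds to the $2^N$ vectors $\omega\in\{-1,1\}^N$. If the sign vectors of $u,u'\in W$ differ in at least $N/4$ positions, those of $u\wedge u'$ and $u\vee u'$ vanish there, so both satisfy the state constraint. Each cut therefore removes at most $2^Ne^{-N/8}$ points of $W$, and at least $e^{N/8}=e^{n/16}$ cuts are needed.

(ii) Let $\psi_i=1/n$ and $s(u)=\sum_iu_i/n$. The state is the constant $\Phi(s(u))$, where $\Phi(s)=(\sqrt{1+4s}-1)/2$ is strictly concave. Let $\Psi$ be the affine function that agrees with $\Phi$ at $3/8$ and $5/8$, and impose

$$\int_\Omega S(u)\,\mathrm dx-\Psi(s(u))\le0.$$

This holds if and only if $s(u)\notin(3/8,5/8)$. Take unit costs and $\mathcal U=\{u\in\{0,1\}^n:s(u)\ge1/2\}$, and require $\varepsilon_0<\Phi(1/2)-\Psi(1/2)$. Then $W$ consists of the $\binom n{n/2}\ge2^n/(n+1)$ points with $s(u)=1/2$, none of which is $\varepsilon_0$-feasible.

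If $u,u'\in W$ differ in at least $n/4$ positions, then $s(u\wedge u')\le3/8$ and $s(u\vee u')\ge5/8$. Each cut thus removes at most $2^ne^{-n/8}$ points of $W$, which proves the bound. □

At the tolerances $\varepsilon_0n^{-4/d}$ and $\varepsilon_0$, Theorem 3 handles the two families with master problems of size $O(n^{4+4/d})$ and $O(n)$, respectively. In the second family, our number of additional variables is optimal up to a logarithmic factor.

**Corollary 2** *In the setting of Theorem 6(ii), consider a system of polynomially many linear inequalities in $u$ and $n'$ additional continuous variables. Suppose that its projection contains all binary controls satisfying the state constraint and none violating it by more than $\varepsilon_0$. Then $n'=\Omega(n/\log n)$.*

*Proof* Let $H$ be the $M\times n'$ coefficient matrix of the additional variables. By Farkas' lemma, the projection is described by one inequality for each extreme ray of $\{\pi\ge0:\pi^\top H=0\}$. Such a ray is determined by its support, which has at most $n'+1$ elements. These inequalities are cuts that remove all of $W$, so $(M+1)^{n'+1}\ge e^{n/8}/(n+1)$. □

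## 9 Conclusions and Future Directions

For coercive semilinear elliptic equations with static binary controls, monotonicity of the nonlinearity is enough for an exact convex description of the control-to-state map. This yields a finite outer approximation algorithm without additional integer variables. In fixed dimension and under uniform bounds on the data, its master problems have size polynomial in the number of controls and the inverse tolerance. Cuts for the state constraints in the control space cannot achieve this.

We have not tested the algorithm numerically. The constants $M_i$ and $C_0$ are conservative, and an implementation would probably need bound tightening and adaptive partitions. We also do not know the optimal exponent of $1/\varepsilon$ in Theorem 3. Finally, equations with several solutions lie outside our analysis, and it would be interesting to determine how many additional integer variables they require.
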